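# Robust Reinforcement Learning with Misspecified Generative Models: A Transference Theorem for Efficiently Simulable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust offline reinforcement learning methods such as GIRO optimize a policy against all generative world models whose training loss stays within a budget. Existing performance guarantees for such sets need some model to be statistically close to the true dynamics. We prove a transference theorem that needs no such closeness. We assume that states are bit strings, that the unknown environment, the reward and the policies are programs of bounded length and running time, and that world models are bounded programs that sample bit by bit and may end the episode. The worst-case value over the loss-budget set then lies between the worst-case values over two KL balls of simulators centered at the true environment. Up to small errors, their radii equal the budget minus the best training loss of a smaller and of a larger model class. The regret of the exact robust policy is therefore controlled by the loss gained from enlarging the model, in place of its distance to the truth. For autoregressive models, under standard cryptographic assumptions, this gain can vanish while every efficient model is almost singular to the truth, and it cannot be dropped from the bound. A likelihood-free betting loss removes it.

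## 1 Introduction

Model-based offline reinforcement learning (RL) fits a generative model to logged transitions and trains a policy inside it. To keep the policy from exploiting model errors, one can train it against every model that fits the data well. GIRO (Anonymous, 2027) does this for diffusion models and variational autoencoders (VAEs) by placing a budget on the training loss.

The value of this approach depends on which real environments the resulting policy is protected against. The analysis of GIRO identifies the budget with a Kullback–Leibler (KL) constraint whose radius is the budget minus an entropy-type constant. Statistical guarantees for likelihood-based sets assume that the true dynamics belong to the model class (Uehara & Sun, 2022; Bhardwaj et al., 2023). Both are informative only if training brings the loss close to the entropy of the environment.

That condition can fail even for an environment that is easy to simulate, because sampling from a distribution can be much easier than assigning likelihoods to its samples. Every efficient likelihood-based model may then have large excess loss. The uncertainty set contains nothing close to the truth, and the KL ball that encloses it is too large to say anything.

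We show that the loss budget still has a precise meaning, provided that the environment has an unknown simulator of bounded length and running time. The effective radius is the budget minus the best loss that bounded models can achieve. Theorem 1 transfers adversaries in both directions, and each nat of extra training loss corresponds to one nat of KL divergence from the true environment. The theorem holds for finite samples, without coverage assumptions, for policies and rewards given by bounded programs. The model classes must be rich enough to contain guided samplers that can end the episode.

As a consequence, the exact robust policy competes with every policy $\pi$ in the class with normalized regret

$$\widetilde O\Big(\sqrt{C_\pi H\,(\Delta+b/n)}\Big).$$

Here $C_\pi$ measures coverage, $H$ is the effective horizon, $b$ is the program length and $n$ is the sample size. The *loss gap* $\Delta$ is the training loss gained by making the model a constant factor longer and a polynomial factor slower. Excess loss that such an enlargement cannot remove does not enter the bound.

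Finally, we study the loss gap for autoregressive models. If pseudorandom generators exist, it can vanish under extreme misspecification. If one-way permutations exist, it cannot be omitted, even with on-policy data. We also give a different loss whose budget sets need no gap term. All results concern exact solutions of the robust problem; we do not give an efficient algorithm for finding them.

## 2 Related Work

**Loss-Budget Uncertainty Sets.** Wen & Yang (2026) introduced loss budgets for generative ambiguity sets. GIRO extends them to RL and analyzes an optimization method. Uehara & Sun (2022) proved partial-coverage guarantees for likelihood-based sets with a realizable class, and Rigter et al. (2022), Bhardwaj et al. (2023) and Hong et al. (2024) developed related algorithms. Wang et al. (2025) sharpened the horizon dependence, also under realizability. These results could be applied to a class of simulators, but that would require simulator likelihoods, which are intractable in general. Value-aware and adversarial model losses avoid likelihoods (Farahmand et al., 2017; Sun et al., 2019; Dann et al., 2026). Our betting loss belongs to that family, and its additional property is that its budget is a KL radius.

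**Log Loss and Indistinguishability.** It is known that a test distinguishing a model from the data can be used to lower the model's loss. This idea underlies the characterization of pseudoentropy by Vadhan & Zheng (2012), the multicalibration result of Błasiok et al. (2024), and the results on sequence models of Alvarez-Melis et al. (2022) and Cao & Vempala (2025), which are the closest to ours. Xu et al. (2020) study entropy relative to a bounded class. These works concern models that nearly minimize the loss, judged on the data distribution. We treat every model within an arbitrary budget, under policies that may leave that distribution. The word transference comes from the dense model theorem (Green & Tao, 2008; Reingold et al., 2008).

Our proofs use the optimality conditions of log-optimal betting (Kelly, 1956; Bell & Cover, 1980) and their duality with KL projection (Honda & Takemura, 2010; Larsson et al., 2025). They also use guided sequential sampling, as in Yang & Klein (2021).

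## 3 Preliminaries

**MDPs and Offline RL.** Let $\mathcal S=\{0,1\}^d$ and $\mathcal A\subseteq\{0,1\}^d$. We write $x=(s,a)$ for a state–action pair and $y$ for a next state. We add an absorbing state $\bot$ with zero reward. A kernel $B$ assigns to each $x$ a distribution $B_x$ on $\mathcal S\cup\{\bot\}$, and $B_xf$ denotes the mean of $f$ under it. The true kernel $P$ never emits $\bot$; real terminal states can be encoded in $\mathcal S$.

The reward $R(x)\in[0,1]$ and the initial distribution $\rho$ are known. With discount $\gamma$ and $H=1/(1-\gamma)$, the normalized value of a stationary policy is

$$V^B_\pi(s)=(1-\gamma)\,\mathbb E_{\pi,B}\Big[\sum_{h\ge0}\gamma^hR(x_h)\,\Big|\,s_0=s\Big]\in[0,1].$$

We write $V_\pi^B$ for its mean under $\rho$, and $d_\pi$ for the normalized discounted state–action occupancy under $P$. The dataset consists of $n$ independent pairs with $x_i\sim\mu$ and $y_i\sim P_{x_i}$. The distributions $\mu$ and $\rho$ are arbitrary. The divergence of a kernel from the truth is

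$$D(B)=\mathbb E_{x\sim\mu}\,\mathrm{KL}(P_x\,\|\,B_x).$$

**Programs and Simulators.** Programs are binary strings in a fixed general-purpose language with fair coins and subroutines. The code of a subroutine is counted once, and its time is counted once per call. A program has *size* $(b,t)$ if it has at most $b$ bits and always halts within $t$ steps. There are fewer than $2^{b+1}$ such programs. A *simulator* of $B$ is a program that maps $x$ to a sample from $B_x$. A policy program samples an action, and a reward program outputs a bit with mean $R(x)$.

## 4 Uncertainty Set Construction

**Generative World Models.** Fix a code length $T\ge d$. For $z\in\{0,1\}^T$, let $y(z)$ be its last $d$ bits. Fix any encoder $q(z\mid x,y)$ supported on codes with $y(z)=y$.

A *world model* $M$ is a program that, given $x$ and a prefix $z_{<l}$, uses fresh coins to output the next bit or $\bot$. The output $\bot$ ends the episode. Let $M(z\mid x)$ be the product of the next-bit probabilities, and let $M_x$ be the induced next-state distribution. The training loss is the negative evidence lower bound

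$$J(M)=\frac1n\sum_{i=1}^n\mathbb E_{z\sim q(\cdot\mid x_i,y_i)}\log\frac{q(z\mid x_i,y_i)}{M(z\mid x_i)}. \tag{1}$$

The identity encoder $z=y$ gives autoregressive models. After discretization, a code that lists a noising path gives diffusion models, and a code that lists a latent variable and then $y$ gives VAEs with a frozen encoder.

**Model Hierarchy.** Fix an accuracy $\varepsilon\in(0,1/2]$ and let $\Lambda=HT/\varepsilon$. Let $c$ be a sufficiently large constant that depends only on the language. A program has *level* $k$ if it has size

$$(b_k,t_k)=\big((4k+1)b,\ \Lambda^{ck}\,t\big).$$

Let $\mathcal M_k$ and $\mathcal B_k$ be the world models and the simulators of level $k$, and put $L_k=\min_{M\in\mathcal M_k}J(M)$. Enlarging $b$ and $t$ if necessary, we take $b\ge c\log\Lambda$ and assume that $\mathcal M_0$ contains the uniform model.

**Assumption 1.** *The true kernel has a simulator of size $(b,t)$. The reward and every policy in the class $\Pi$ have programs of size $(b,t)$.*

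The simulator is unknown to the learner. Assumption 1 does not require any world model to be close to $P$.

**Two Robust Values.** Fix a level $j\ge0$; the case $j=0$ is the main one. We compare the robust values over a loss-budget set and over a KL ball of simulators:

$$W_\pi(\tau)=\min\{V^M_\pi: M\in\mathcal M_{j+1},\ J(M)\le\tau\}, \tag{2}$$

$$U^k_\pi(r)=\min\{V^B_\pi: B\in\mathcal B_k,\ D(B)\le r\}. \tag{3}$$

An empty minimum is $+\infty$. We write $U_\pi^\infty(r)$ when the minimum in eq. (3) runs over all kernels. The value $W_\pi$ is the GIRO objective and is determined by the data. The value $U_\pi^k$ describes robustness to perturbations of the real environment and is unknown.

## 5 Robust Algorithm and Transference Results

### 5.1 Algorithm Design

Fix $\delta\in(0,1)$ and $\beta\in(0,1]$, and define

$$G=\Big\lceil2+\log\frac{8H}{\varepsilon}\Big\rceil,\qquad \sigma=\frac{2G\,(3b_{j+1}+\log(1/\delta))}{n},\qquad \zeta=2\varepsilon+\frac\sigma\beta. \tag{4}$$

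**Algorithm 1** Robust RL with a Calibrated Loss Budget

1. **Input:** dataset, target radius $r\ge0$, and any pretrained model $M_0\in\mathcal M_j$ with finite loss.
2. Set $\tau=J(M_0)+(1+\beta)r+\zeta$.
3. **Output:** $\hat\pi\in\arg\max_{\pi\in\Pi}W_\pi(\tau)$.

The pretrained model may depend on the data. The experiments of GIRO also set the budget relative to the pretrained loss, and the results below justify that reference point. We define the **loss gap** as

$$\Delta=J(M_0)-L_{j+2}\ge0. \tag{5}$$

The algorithm does not need to know $\Delta$.

### 5.2 Transference Results

All proofs are in Appendix A. We begin with two lemmas.

#### 5.2.1 Translation between Models and Simulators

Let $\eta$ be the largest power of two that is at most $\varepsilon/(2H)$. Given kernels $A,B$ and a policy $\pi$, put $f=V^B_\pi$ and define

$$\omega_x(y)=\frac{f(y)+\eta}{B_xf+\eta},\qquad \lambda_x=\arg\max_{\lambda\in[0,1]}\Big\{A_x\log(1-\lambda+\lambda\omega_x)-\frac{\eta\lambda^2}2\Big\},$$

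$$u^{A,B,\pi}_x(y)=1-\lambda_x+\lambda_x\,\omega_x(y). \tag{6}$$

This is the payoff of a gambler who believes $A$ and bets that the next state is more valuable than $B$ predicts.

**Lemma 1.** *The bet $u=u^{A,B,\pi}$ takes values in $[\eta/2,2/\eta]$ and has the following properties.*

1. *$B_xu_x=1$ and $A_x[1/u_x]\le1$ for all $x$.*
2. *If a kernel $A'$ satisfies $A'_x(y)\le A_x(y)/u_x(y)$ for all $x$ and all $y\in\mathcal S$, then $V^{A'}_\pi\le V^B_\pi+\varepsilon$.*

**Lemma 2.** *Suppose Assumption 1 holds and $\pi\in\Pi$. Let each of $A,B$ be a simulator or a world model, one of level $0$ and the other of level $k$. Let $u=u^{A,B,\pi}$, and let $(Q,g)$ be $(A,1/u)$ or $(B,u)$. If $Q$ is a world model, there is $Q'\in\mathcal M_{k+1}$ such that, for all $x$ and $z\in\{0,1\}^T$,*

$$e^{-\varepsilon}g_x(y(z))\,Q(z\mid x)\le Q'(z\mid x)\le g_x(y(z))\,Q(z\mid x). \tag{7}$$

*If $Q$ is a simulator, there is $Q'\in\mathcal B_{k+1}$ with $e^{-\varepsilon}g_xQ_x\le Q'_x\le g_xQ_x$ on $\mathcal S$.*

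**Remark 1.** The central step is to use one bet twice. Let $M$ be an adversarial world model and $u=u^{P,M,\pi}$. Multiplying $M$ by $u$ lowers its loss by the mean of $\log u$. Dividing $P$ by $u$ gives a simulator as harmful as $M$, whose divergence from $P$ is the same mean. Thus the real divergence needed to reproduce the damage done by $M$ is at most the loss that a larger model could save. The argument never uses the distance between $M$ and $P$.

#### 5.2.2 Robust Policy Evaluation

**Theorem 1 (Transference).** *Under Assumption 1, with probability at least $1-\delta$, the following holds for all $\pi\in\Pi$ and all budgets $\tau$:*

$$U^{j+2}_\pi(r_+)-\varepsilon\ \le\ W_\pi(\tau)\ \le\ U^0_\pi(r_-)+\varepsilon, \tag{8}$$

*where*

$$r_-=\frac{\tau-L_j-\zeta}{1+\beta},\qquad r_+=(1+\beta)\,(\tau-L_{j+2}+\zeta).$$

As $n\to\infty$ and $\beta\to0$ slowly, the two radii approach $\tau-L_j$ and $\tau-L_{j+2}$ up to $2\varepsilon$. No constant factor is lost in the radius, and the entropy of $P$ does not appear.

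The right inequality is a safety guarantee that does not depend on the loss gap. The robust value is a lower bound, up to $\varepsilon$, on the return in every level-$0$ environment within divergence $r_-$ of the truth. None of these environments needs to be near the loss-budget set.

The left inequality limits conservatism. The simulator constructed in its proof only reweights real transitions or ends the episode. Hence the unrealistic states that a world model generates do no more harm than such a perturbation of radius $r_+$.

**Remark 2.** The proof uses only the cardinalities of the model classes and their closure under the construction in Lemma 2. The left inequality remains true if the adversary is restricted to any subfamily of $\mathcal M_{j+1}$, such as a fixed diffusion architecture. The right inequality needs the guided samplers of Lemma 2, which a fixed Gaussian architecture need not contain.

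#### 5.2.3 Robust Policy Optimization

We need coverage only against bounded tests. Let $C_\pi$ be the smallest $C\ge1$ such that

$$\mathbb E_{d_\pi}\phi\le C\,\mathbb E_\mu\phi+\varepsilon/G \tag{9}$$

whenever $\phi(x)$ is the acceptance probability of a program of level $j+2$. It is at most the usual coefficient $\|d_\pi/\mu\|_\infty$.

**Theorem 2 (Guarantees for the robust policy).** *Under Assumption 1, each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

1. *If $r\ge\sigma$ and $\beta=\sqrt{\sigma/r}$, then*

$$U^0_{\hat\pi}(r)\ \ge\ \max_{\pi\in\Pi}U^\infty_\pi(r)-4\sqrt{\frac\sigma r}-\frac{\Delta+4\varepsilon}r-2\varepsilon. \tag{10}$$

2. *If $r=0$ and $\beta=1$, then for every $\pi\in\Pi$,*

$$V^P_\pi-V^P_{\hat\pi}\ \le\ \sqrt{C_\pi H\,(\Delta+2\sigma+6\varepsilon)}+2\varepsilon. \tag{11}$$

Part 1 needs no coverage. In every level-$0$ environment within radius $r$, the learned policy earns nearly the optimal robust value of the KL ball around the true kernel.

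Part 2, with $j=0$ and $\varepsilon=1/n$, gives the rate stated in the introduction. To compare it with earlier bounds, define the excess loss

$$\kappa=\min_{M\in\mathcal M_0}\mathbb E\,J(M)-\mathbb E[-\log P_x(y)].$$

When $M_0$ minimizes the training loss, eq. (15) below gives $\mathbb E\Delta\le\kappa+O(b/n)$. For $\kappa=0$ we obtain unnormalized regret $\widetilde O(H^{3/2}\sqrt{C_\pi b/n})$, which has the horizon dependence of the realizable analysis of Wang et al. (2025). For $\kappa>0$, running time can be traded against the approximation error.

**Corollary 1.** *Suppose Assumption 1 holds. Let $k\ge1$, $n\ge2$, $\varepsilon=1/n$ and $\delta=1/(nk)$. Choose $j\in\{0,2,\dots,2k-2\}$ to minimize $L_j-L_{j+2}$. Run Algorithm 1 with $r=0$, $\beta=1$ and a loss minimizer $M_0\in\mathcal M_j$. Then for every $\pi\in\Pi$,*

$$\mathbb E\big[V^P_\pi-V^P_{\hat\pi}\big]=O\left(\sqrt{\|d_\pi/\mu\|_\infty\,H\Big(\frac\kappa k+\frac{kb\log(nH)}n\Big)}\right).$$

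For fixed $k$, all models involved run in polynomial time. The first term decreases with $k$ even if none of these models is closer to $P$ than those of level $0$.

## 6 The Role of the Loss Gap

Propositions 1 and 2 use the identity encoder. The first shows that the loss gap can be small when bounds based on statistical distance are vacuous.

**Proposition 1.** *Let $\bar M$ be an autoregressive model whose next-bit probabilities are dyadic numbers in $[1/4,3/4]$, computable in polynomial time. Let $P$ be its sampler, with the coins replaced by the output of a pseudorandom generator on a fresh seed of $\lfloor d/10\rfloor$ bits. Assume that the generator is secure against polynomial-size circuits. Let $j$ be fixed, and let $b,t,H,1/\varepsilon$ be polynomially bounded in $d$, with $\bar M\in\mathcal M_0$ and $P\in\mathcal B_0$. Then, as $d\to\infty$:*

1. *$\mathrm{TV}(P_x,M_x)\ge1-o(1)$, uniformly over all $x$ and $M\in\mathcal M_{j+2}$.*
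2. *If $M_0$ minimizes the loss over $\mathcal M_j$, then $\mathbb E\Delta\le d\,(b_{j+2}+1)/n+o(1)$.*

The second shows that Assumption 1 alone is not enough for a likelihood budget. It uses the pair $(F(w),w)$, a standard obstacle to next-bit prediction (Haitner et al., 2010; Vadhan & Zheng, 2012).

**Proposition 2.** *Let $F$ be a permutation of $\{0,1\}^\ell$. There is an MDP with $\gamma=1/2$ and two policies, whose programs consist of at most one call to $F$ and $O(\log\ell)$ further bits of linear-time code, with the following property. Suppose Assumption 1 holds and no program of level $j+1$ inverts $F$ on a uniform input with probability at least $1/2$. Let $\mu$ be the occupancy of the better policy. Then, with probability at least $1-\delta$, for every $\tau\ge L_j+\zeta$ the maximizer of $W_\pi(\tau)$ has regret $1/8$.*

If one-way permutations secure against polynomial-size circuits exist, this failure occurs at every polynomial model size for large $\ell$, whatever the sample size.

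The proof of Theorem 1 suggests a remedy, which is to put the budget directly on the bets. For a simulator $B\in\mathcal B_0$, define the *betting loss* and its robust value by

$$\Gamma(B)=\max_{A\in\mathcal B_0,\ \pi\in\Pi}\ \frac1n\sum_{i=1}^n\log u^{A,B,\pi}_{x_i}(y_i),\qquad W'_\pi(\tau)=\min\{V^B_\pi:B\in\mathcal B_0,\ \Gamma(B)\le\tau\}.$$

Each term in the maximum can be estimated from polynomially many rollouts, without likelihoods.

**Theorem 3 (Budgets on the betting loss).** *Let $j=0$. Under Assumption 1, with probability at least $1-\delta$, for all $\pi\in\Pi$ and all $\tau$,*

$$U^1_\pi\big((1+\beta)(\tau+\zeta)\big)-\varepsilon\ \le\ W'_\pi(\tau)\ \le\ U^0_\pi\Big(\frac{\tau-\zeta}{1+\beta}\Big).$$

*Moreover, both parts of Theorem 2 hold with $\Delta=0$ for the maximizer of $W'_\pi((1+\beta)r+\zeta)$.*

## 7 Conclusion

For efficiently simulable environments and model classes closed under guided sampling, a training-loss budget acts as a KL radius around the true environment. The radius is measured from the best loss attainable by bounded models, so robust policies can be reliable when all such models are statistically far from the truth. We leave open efficient optimization, the smallest possible running-time overhead, and whether Proposition 2 extends to every encoder.

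## A Theoretical Proofs

### A.1 Properties of the Bet

**Proof of Lemma 1.** Since $f\in[0,1]$ and $\eta\le1$, the function $\omega_x$ lies in $[\eta/2,2/\eta]$ and satisfies $B_x\omega_x=1$. Both properties pass to $u_x$, which is a convex combination of $1$ and $\omega_x$.

The objective defining $\lambda_x$ has derivative

$$\varphi_x(\lambda)=A_x\Big[\frac{\omega_x-1}{1-\lambda+\lambda\omega_x}\Big]-\eta\lambda.$$

The slope of $\varphi_x$ is at most $-\eta$, so the maximizer is unique. It satisfies $\lambda_x\varphi_x(\lambda_x)\ge0$ and $(1-\lambda_x)\varphi_x(\lambda_x)\le0$. Dropping the index $x$, we have $1/u=1-\lambda(\omega-1)/u$ and $\omega/u=1+(1-\lambda)(\omega-1)/u$. Therefore

$$A[1/u]=1-\lambda\varphi(\lambda)-\eta\lambda^2\le1,$$

$$A[\omega/u]=1+(1-\lambda)\varphi(\lambda)+\eta\lambda(1-\lambda)\le1+\eta/4.$$

This proves part 1. For part 2, since $f(\bot)=0$,

$$A'_xf\le A_x[f/u_x]\le(B_xf+\eta)(1+\eta/4)\le B_xf+2\eta.$$

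Let $v\ge0$ be the maximum of $V^{A'}_\pi-f$ over $\mathcal S\cup\{\bot\}$. Subtracting the two Bellman equations gives

$$V^{A'}_\pi(s)-f(s)=\gamma\,\mathbb E_{a\sim\pi(\cdot\mid s)}\big[A'_x(V^{A'}_\pi-f)+A'_xf-B_xf\big]\le\gamma(v+2\eta).$$

Hence $v\le2\eta H\le\varepsilon$. ∎

### A.2 Efficient Reweighting

Call a function *estimable* if, for every $\alpha\in(0,1/2)$, some program approximates it on every input with mean absolute error at most $\alpha$. The program may use $\mathrm{poly}(\Lambda/\alpha)$ steps and calls to $A,B,\pi,R$, and $O(\log(\Lambda/\alpha))$ bits of its own code. All polynomials and constants below are absolute.

For functions bounded by $\mathrm{poly}(\Lambda)$, estimability is preserved by averaging over $A_x$ or $B_x$, using sample means. A world model is sampled with at most $T$ calls. Estimability is also preserved by arithmetic operations and logarithms on ranges where they are $\mathrm{poly}(\Lambda)$-Lipschitz, if intermediate estimates are clipped to those ranges.

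**Proof of Lemma 2.** *Step 1: the bet is estimable.* The value $f$ is estimable by averaging rollouts of length $O(H\log(1/\alpha))$, with $\gamma$ rounded to $O(\log(H/\alpha))$ bits. It follows that $B_xf$, $\omega_x(y)$ and $\varphi_x(\lambda)$ are estimable.

To estimate $\lambda_x$, take $1/\alpha$ to be an integer. Estimate $\varphi_x$ on the grid $\{0,\alpha,\dots,1\}$ with mean error $\eta\alpha^3/2$ at each point. By Markov's inequality, all errors are below $\eta\alpha$ with probability at least $1-\alpha$. The slope bound and the optimality conditions give $\varphi_x\ge\eta\alpha$ on $[0,\lambda_x-\alpha]$ and $\varphi_x\le-\eta\alpha$ on $[\lambda_x+\alpha,1]$. On this event, the largest grid point with a positive estimate, or $0$ if there is none, is within $2\alpha$ of $\lambda_x$. Its mean error is thus at most $3\alpha$.

Consequently $g$ and $Z_x=Q_xg_x$ are estimable. By Lemma 1, $g\in[\eta/2,2/\eta]$ and $Z_x\in[\eta/2,1]$.

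*Step 2: two coins.* Set $\alpha=\varepsilon/7$. Tossing a coin whose bias is a sufficiently accurate clipped estimate gives:

- an acceptance coin with overall bias $a_x(y)\in[e^{-\alpha},e^{\alpha}]\cdot\eta g_x(y)/2$, for $y\in\mathcal S\cup\{\bot\}$;
- a survival coin with overall bias in $[e^{-4\alpha},e^{-2\alpha}]\cdot Z_x$.

Relative accuracy is available because both targets are $\Omega(\eta^2)$. Each toss uses fresh randomness, so these biases are deterministic functions of the input.

*Step 3: guided sampling.* Suppose $Q$ is a world model. Given $x$ and $z_{<l}$, the model $Q'$ performs up to $N$ trials. In each trial it completes the prefix by running $Q$ and tosses the acceptance coin at the resulting state, which may be $\bot$. It outputs the first new symbol of the first accepted completion, and outputs $\bot$ if no trial is accepted. At $l=1$ it first tosses the survival coin and outputs $\bot$ on failure.

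Let $h(z_{<l})\ge\eta^2/8$ be the acceptance probability of one trial. Apart from the survival coin, the bit $z_l$ is output with probability

$$\Big(1-\big(1-h(z_{<l})\big)^N\Big)\,Q(z_l\mid x,z_{<l})\,\frac{h(z_{\le l})}{h(z_{<l})}.$$

For a suitable $N=O(\eta^{-2}\log(T/\alpha))$, the product of the first factors over $l\le T$ lies in $[e^{-\alpha},1]$. The ratios telescope to

$$\frac{a_x(y(z))}{Q_xa_x}\in[e^{-2\alpha},e^{2\alpha}]\cdot\frac{g_x(y(z))}{Z_x}.$$

Multiplying by the survival probability shows that $Q'(z\mid x)$ lies in $[e^{-7\alpha},1]\cdot g_x(y(z))Q(z\mid x)$. This is eq. (7). If $Q$ is a simulator, use the survival coin and one rejection loop on whole states; the same calculation applies.

*Step 4: size.* The program contains the four subroutines $A,B,\pi,R$ and $O(\log\Lambda)$ further bits. Its length is therefore at most $b_k+4b=b_{k+1}$. It uses $\mathrm{poly}(\Lambda)$ steps and calls, so its time is at most $\Lambda^ct_k=t_{k+1}$. ∎

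### A.3 Concentration of the Bets

Write $m(u)=\mathbb E\log u_x(y)$ for the mean under the data distribution, and $\hat m(u)$ for the sample mean.

**Lemma 3.** *Fix $u$ with $|\log u|\le G-2$, and let $\iota>0$. Each of the following holds with probability at least $1-e^{-\iota}$.*

1. *If $B_xu_x\le1$ for all $x$, then $\hat m(u)\le(1+\beta)D(B)+2G\iota/(\beta n)$.*
2. *If $P_x[1/u_x]\le1$ for all $x$, then $m(u)\le(1+\beta)\big(\hat m(u)+2G\iota/(\beta n)\big)$.*

**Proof.** Let $\psi(w)=w-1-\log w$ and $v=|\log w|$. Then $\psi(w)\ge e^{-v}-1+v\ge v^2/(2+v)$. The last expression increases with $v$, so

$$\min\{|\log w|,\,G-2\}^2\le G\,\psi(w). \tag{12}$$

Put $\theta=\beta/(2G)$ and $m=m(u)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\log\mathbb E\,u^{\pm\theta}\le\pm\theta m+\theta^2\,\mathbb E\log^2u.$$

For part 1, assume $D=D(B)<\infty$ and let $w=B_x(y)/P_x(y)$. We have $\mathbb Ew\le1$, $\mathbb E[uw]\le1$ and $\mathbb E\log w=-D$. Hence $\mathbb E\psi(w)\le D$ and $0\le\mathbb E\psi(uw)\le D-m$. Also,

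$$|\log u|\le\min\{|\log(uw)|,G-2\}+\min\{|\log w|,G-2\}.$$

By eq. (12), $\mathbb E\log^2u\le2G(2D-m)$. Using $m\le D$,

$$\log\mathbb E\,u^\theta\le\theta\big((1-\beta)m+2\beta D\big)\le\theta(1+\beta)D.$$

The Chernoff bound gives part 1.

For part 2, we have $0\le\mathbb E\psi(1/u)\le m$, so $\mathbb E\log^2u\le Gm$. Thus $\log\mathbb E\,u^{-\theta}\le-\theta(1-\beta/2)m$. The Chernoff bound gives $(1-\beta/2)m\le\hat m(u)+\iota/(\theta n)$. The claim follows from $m\ge0$ and $(1+\beta)(1-\beta/2)\ge1$. ∎

### A.4 Robust Policy Evaluation

**Proof of Theorem 1.** Consider all triples $(A,B,\pi)$ in which $A$ and $B$ are simulators or world models of level $j+1$ and $\pi\in\Pi$. There are at most $2^{2b_{j+1}+b+5}\le\frac12e^{3b_{j+1}}$ of them. Their bets do not depend on the data and satisfy $|\log u|\le\log(2/\eta)\le G-2$. Apply Lemmas 1 and 3 with $\iota=3b_{j+1}+\log(1/\delta)$. With probability at least $1-\delta$, all these triples satisfy

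$$\hat m(u^{A,B,\pi})\le(1+\beta)D(B)+\frac\sigma\beta,\qquad m(u^{P,B,\pi})\le(1+\beta)\Big(\hat m(u^{P,B,\pi})+\frac\sigma\beta\Big). \tag{13}$$

We work on this event. The encoder is supported on codes with $y(z)=y_i$, so eq. (7) implies

$$J(Q')\le J(Q)-\hat m(g)+\varepsilon.$$

*From simulators to models.* Let $B\in\mathcal B_0$ satisfy $D(B)\le r_-$. Let $A\in\mathcal M_j$ attain $L_j$, and put $u=u^{A,B,\pi}$. Lemma 2 applied to $(A,1/u)$ gives $M\in\mathcal M_{j+1}$ with

$$J(M)\le L_j+\hat m(u)+\varepsilon\le L_j+(1+\beta)r_-+\zeta=\tau.$$

Summing eq. (7) over the codes of each state gives $M_x\le A_x/u_x$ on $\mathcal S$. By Lemma 1, $W_\pi(\tau)\le V^M_\pi\le V^B_\pi+\varepsilon$. Minimizing over $B$ proves the right inequality.

*From models to simulators.* Let $M\in\mathcal M_{j+1}$ satisfy $J(M)\le\tau$, and put $u=u^{P,M,\pi}$. Lemma 2 applied to $(M,u)$ gives a model of level $j+2$ with loss at most $\tau-\hat m(u)+\varepsilon$. Therefore

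$$\hat m(u)\le\tau-L_{j+2}+\varepsilon.$$

Lemma 2 applied to $(P,1/u)$ gives $B\in\mathcal B_{j+2}$. By Lemma 1 and eq. (13), it satisfies

$$V^B_\pi\le V^M_\pi+\varepsilon,\qquad \mathrm{KL}(P_x\|B_x)\le P_x\log u_x+\varepsilon,\qquad D(B)\le m(u)+\varepsilon\le r_+. \tag{14}$$

Thus $U^{j+2}_\pi(r_+)\le V^M_\pi+\varepsilon$. Minimizing over $M$ proves the left inequality. ∎

### A.5 Robust Policy Optimization

**Proof of Theorem 2.** The budget of Algorithm 1 gives $r_-\ge r$ and $r_+=(1+\beta)\big((1+\beta)r+\Delta+2\zeta\big)$. Fix $\pi\in\Pi$. Let $M$ attain $W_\pi(\tau)$, and take $u$ and $B$ from eq. (14). By Theorem 1 and the choice of $\hat\pi$,

$$U^0_{\hat\pi}(r)\ge W_{\hat\pi}(\tau)-\varepsilon\ge W_\pi(\tau)-\varepsilon\ge V^B_\pi-2\varepsilon.$$

It remains to bound $V^B_\pi$ from below.

*Part 1.* Let $\theta=r/r_+$. Define $B'_x(y)=P_x(y)^{1-\theta}B_x(y)^\theta$ on $\mathcal S$, and send the remaining mass to $\bot$. This is a kernel by Hölder's inequality, and $D(B')=\theta D(B)\le r$.

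The $B'$-probability of any finite path that avoids $\bot$ is the weighted geometric mean of its probabilities under $P$ and $B$. It is therefore at most their weighted arithmetic mean. Rewards are nonnegative, so

$$U^\infty_\pi(r)\le V^{B'}_\pi\le(1-\theta)V^P_\pi+\theta V^B_\pi\le V^B_\pi+1-\theta.$$

Since $r_+\le(1+\beta)^2(r+\Delta+2\zeta)$,

$$1-\theta\le2\beta+\frac{\Delta+2\zeta}r=4\sqrt{\frac\sigma r}+\frac{\Delta+4\varepsilon}r.$$

This proves eq. (10).

*Part 2.* Since $P\in\mathcal B_0$, we have $V^P_{\hat\pi}\ge U^0_{\hat\pi}(0)$. Let $m_x=P_x\log u_x$. Lemma 1 and Jensen's inequality give $m_x\in[0,G]$. This function is estimable, so some program of level $j+2$ has acceptance probability $\phi$ with $|G\phi(x)-m_x|\le\varepsilon$ for all $x$. By eqs. (9) and (14),

$$\mathbb E_{d_\pi}\mathrm{KL}(P_x\|B_x)\le G\,\mathbb E_{d_\pi}\phi+2\varepsilon\le C_\pi\big(m(u)+\varepsilon\big)+3\varepsilon\le C_\pi(r_++3\varepsilon).$$

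Stop the trajectory at an independent time $N$ with $\Pr(N=h)=(1-\gamma)\gamma^h$. The value is then the mean of $R(x_N)\in[0,1]$. By the chain rule, the KL divergence between the stopped trajectory laws under $P$ and $B$ is $\gamma H\,\mathbb E_{d_\pi}\mathrm{KL}(P_x\|B_x)$. Pinsker's inequality gives

$$V^P_\pi-V^B_\pi\le\sqrt{C_\pi H(r_++3\varepsilon)/2}.$$

Substituting $r_+=2(\Delta+2\sigma+4\varepsilon)$ proves eq. (11). ∎

**Proof of Corollary 1.** Let $J^*=-\frac1n\sum_i\log P_{x_i}(y_i)$. By Jensen's inequality, each summand in eq. (1) is at least $-\log M_{x_i}(y_i)$. Hence $\mathbb E\,e^{n(J^*-J(M))}\le1$ for each fixed $M$. For any level $l$, it follows that $n\,\mathbb E[J^*-L_l]\le\log|\mathcal M_l|$. Together with $\mathbb E[L_0-J^*]\le\kappa$, this gives

$$\mathbb E[L_0-L_l]\le\kappa+(b_l+1)/n. \tag{15}$$

The $k$ candidate gaps sum to $L_0-L_{2k}$, so the selected gap satisfies $\mathbb E\Delta\le\kappa/k+O(b/n)$. By a union bound, eq. (11) holds at all candidate levels with probability at least $1-1/n$. At each of them $\sigma=O(kb\log(nH)/n)$, because $b\ge\log n$. Regret is at most one, so taking expectations and applying Jensen's inequality proves the claim. ∎

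### A.6 Results on the Loss Gap

**Proof of Proposition 1.** Fix $x$ and $M\in\mathcal M_{j+2}$. Given $y$, run $M$ independently on each prefix $y_{<l}$, and let $I_l$ indicate that its output equals $y_l$. The statistics used below lie in $[0,1]$ and are computed by randomized polynomial-size circuits with $x$ and $M$ built in. Their means under $P_x$ and $\bar M_x$ therefore differ by at most a negligible $\nu=d^{-\omega(1)}$, uniformly in $x$ and $M$.

For part 1, let $E$ be the event $\sum_lI_l>0.8d$. Under $\bar M_x$, each $I_l$ has conditional mean at most $3/4$ given the past. Azuma's inequality gives $\Pr(E)\le e^{-d/200}$, so $\Pr(E)=o(1)$ under $P_x$ as well.

Now suppose $M_x(y)\ge0.85^d$. Given $y$, the $I_l$ are independent, and their means sum to at least $0.85d$ by the AM–GM inequality. Hence $\Pr(E\mid y)\ge1-e^{-d/200}$. Such states $y$ therefore have total $P_x$-probability $o(1)$. Since $P_x$ has at most $2^{d/10}$ atoms,

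$$1-\mathrm{TV}(P_x,M_x)=\sum_y\min\{P_x(y),M_x(y)\}\le o(1)+2^{d/10}\,0.85^d=o(1).$$

For part 2, let $X^M_l=M(y_l\mid x,y_{<l})/\bar M(y_l\mid x,y_{<l})$. Its mean under $\bar M_x$ is at most one. The statistic $I_l/(4\bar M(y_l\mid x,y_{<l}))$ has conditional mean $X_l^M/4$ given $y$, so $\mathbb EX^M_l\le1+4\nu$ under the data distribution. By Jensen's inequality,

$$\mathbb E\max_{M\in\mathcal M_{j+2}}\sum_{i=1}^n\log X^M_l(x_i,y_i)\le\log|\mathcal M_{j+2}|+4n\nu.$$

Sum over $l\le d$, divide by $n$, and use $\Delta\le J(\bar M)-L_{j+2}$. ∎

**Proof of Proposition 2.** Let $d=2\ell+1$. There are a start state $s_0$ and a sink, both with first bit $0$, and test states $(1,v,w)$ with $v,w\in\{0,1\}^\ell$. The actions are $0$ and $1$. Action $1$ at $s_0$ leads to $(1,F(w),w)$ for a uniform $w$. All other transitions lead to the sink.

The reward is $1/4$ at $(s_0,0)$, is $1$ at test states with $F(w)=v$, and is $0$ elsewhere. Let $\pi_a$ always play $a$. Then $V^P_{\pi_0}=1/8$ and $V^P_{\pi_1}=1/4$. The first reward of $\pi_0$ does not depend on the model, so $W_{\pi_0}(\tau)\ge1/8$.

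For $A\in\mathcal M_j$, define $A^\circ\in\mathcal M_{j+1}$ as follows. On input $(s_0,1)$, it outputs the bit $1$, then a uniform $v$, and then calls $A$ for the last $\ell$ bits. On every other input it outputs the sink. Thus $A^\circ$ replaces the law of a prefix of $y$ by its true law.

The ratio of the $A$-probability of that prefix to its true probability has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $A\in\mathcal M_j$ satisfies

$$J(A^\circ)\le J(A)+\frac{\log(|\mathcal M_j|/\delta)}n\le J(A)+\zeta.$$

Let $A$ attain $L_j$. Then $A^\circ$ is feasible for every $\tau\ge L_j+\zeta$. Generating its last $\ell$ bits is an attempt by a level-$(j+1)$ program to invert $F$ at a uniform $v$, which succeeds with probability less than $1/2$. Hence $W_{\pi_1}(\tau)\le V^{A^\circ}_{\pi_1}<1/8$, and the maximizer is $\pi_0$. ∎

**Proof of Theorem 3.** Work on the event in eq. (13) with $j=0$. If $B\in\mathcal B_0$ and $D(B)\le(\tau-\zeta)/(1+\beta)$, the first bound in eq. (13) gives $\Gamma(B)\le\tau$. This proves the right inequality.

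Conversely, let $Q\in\mathcal B_0$ satisfy $\Gamma(Q)\le\tau$, and put $u=u^{P,Q,\pi}$. Since $P\in\mathcal B_0$, we have $\hat m(u)\le\tau$. Lemma 2 applied to $(P,1/u)$ gives $B\in\mathcal B_1$. By Lemma 1 and eq. (13), it satisfies eq. (14) with $Q$ in place of $M$ and $r_+=(1+\beta)(\tau+\zeta)$. This proves the left inequality.

The proof of Theorem 2 uses only the right inequality of Theorem 1 and eq. (14). With $\tau=(1+\beta)r+\zeta$, it therefore applies to $W'_\pi$ with $\Delta=0$. ∎
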